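# Distributed Adaptive Resource Allocation: A Short Convergence Proof from a High-gain Viewpoint

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper gives a short, self-contained proof of the two convergence theorems of Yue, Baldi, Cao, Li, and De Schutter on distributed adaptive resource allocation. The hypotheses are theirs: a strongly connected weight-balanced digraph, and continuously differentiable, strictly convex costs satisfying a graph-weighted strong convexity condition. With two or more agents, that condition is shown to force quadratic costs with a common Hessian. For both the directed-spanning-tree-based and the node-based algorithm, convergence then follows because an energy $E$ satisfies $E\le C(1+\sqrt E)$. No Lyapunov parameter is tuned, and the original positivity requirement on the initial node gains is not needed.**

***Index Terms*—Resource allocation, directed graphs, adaptive coupling gains, high-gain stabilization**

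## I. Introduction

In distributed resource allocation, a network of agents must divide a fixed resource at minimum total cost while communicating only with neighbors. Continuous-time solutions with static coupling gains are available for undirected graphs [2] and weight-balanced digraphs [3], [4]. On digraphs, such gains are typically chosen from the Laplacian spectrum, which an individual agent does not know.

Adaptive gains remove this requirement. One family of designs adapts the edges of a directed spanning tree (DST) [5]–[7]. Another adapts one gain per node, to which [8] adds a quadratic function of the local error. Yue *et al.* [1] brought both designs to resource allocation and stated a global convergence theorem for each. Their proofs are the only ones known to us. Each uses a three-part Lyapunov function with eigenvalue-dependent weights. The DST-based proof also needs a reduced Laplacian and an induction on Schur complements, and the node-based proof needs a constrained eigenvalue inequality from [9].

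We follow instead the classical argument of high-gain adaptive stabilization [10], [11]. There, stable internal dynamics are estimated in $L^2$, and the gain stays bounded because a term quadratic in it is dominated by a linear one. A distributed high-gain theory for positive, nondecreasing gains is developed in [12]. The feedback gains of [1] need not be monotone, so the work here is to find the quadratic and linear terms. The contributions are the following.

1) For two or more agents, either convexity condition of [1] forces affine gradients with a common linear part (Lemma 2).
2) One criterion, consisting of two energy inequalities, gives global existence, convergence to the optimum, and convergence of the gains (Lemma 3).
3) Both algorithms meet the criterion by a short computation. This proves [1, Theorems 1–2] under their original hypotheses, with the initial node gains now allowed to be any real numbers (Theorems 1–2).

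Section II sets up the problem and proves the criterion. Sections III and IV apply it to the two designs. Section V compares the proof with the original, and Section VI concludes.

## II. Preliminaries and Problem Formulation

| Notation | Meaning |
|---|---|
| $\lvert\cdot\rvert$ | Euclidean norm, or induced matrix norm |
| $\lVert g\rVert_t^2$ | $\int_0^t\lvert g(\tau)\rvert^2\,d\tau$ |
| $v_i\in\mathbb R^n$ | $i$-th block of $v\in\mathbb R^{Nn}$ |
| $\mathbf 1$ | all-ones vector in $\mathbb R^N$ |
| $\Pi$ | the projection $\mathbf I_N-\mathbf 1\mathbf 1^\top/N$ |
| $C$ | positive constant that may change from line to line and depend on the data and initial state, but not on $t$ |

A matrix $M$ whose columns are indexed by agents acts on $\mathbb R^{Nn}$ as $M\otimes\mathbf I_n$. The $n\times n$ matrix $H$ below acts as $\mathbf I_N\otimes H$, so it commutes with $\Pi$.

### A. Stable Linear Systems

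We use one standard estimate.

*Lemma 1:* Let $\dot\zeta=A\zeta+g$ on $[0,T)$, with $A$ Hurwitz and $g$ continuous. Then
$$|\zeta(t)|^2+\|\zeta\|_t^2\le C(1+\|g\|_t^2).$$
If $T=\infty$ and $g$ is square integrable, then $\zeta(t)\to0$.

*Proof:* Take $P\succ0$ with $PA+A^\top P=-\mathbf I$. Then $V=\zeta^\top P\zeta$ satisfies
$$\dot V=-|\zeta|^2+2\zeta^\top Pg\le-\gamma V+C|g|^2$$
for some $\gamma>0$. Integration gives the first claim. The second follows by dominated convergence from $V(t)\le e^{-\gamma t}V(0)+C\int_0^te^{-\gamma(t-\tau)}|g(\tau)|^2d\tau$. ■

### B. Algebraic Graph Theory

Let $\mathcal G$ be a digraph on $\{1,\dots,N\}$ without self-loops, with weight $w_{ij}>0$ if $j\to i$ is an edge and $w_{ij}=0$ otherwise. Its Laplacian is given by $(\mathcal Lv)_i=\sum_jw_{ij}(v_i-v_j)$.

Suppose $\mathcal G$ is strongly connected and weight-balanced, that is, $\sum_jw_{ij}=\sum_jw_{ji}$ for all $i$. Then, for some $\lambda>0$,
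$$\mathcal L=\Pi\mathcal L=\mathcal L\Pi,\qquad v^\top\mathcal Lv=\frac12\sum_{i,j}w_{ij}|v_i-v_j|^2\ge\lambda|\Pi v|^2.\tag{1}$$
The identities follow from balance, and the inequality holds because the sum vanishes only when all blocks of $v$ agree. In particular, on the range of $\Pi$, the map $-\mathcal L$ is Hurwitz and hence invertible.

A DST with root $1$ assigns to each $i\ne1$ a parent $p(i)$, such that $p(i)\to i$ is an edge and following parents always leads to $1$. Define $(\Xi v)_i=v_{p(i)}-v_i$ for $i\neq1$. The maps $\Xi$, $\mathcal L$, and $\Pi$ have the same kernel, so
$$C^{-1}|\Pi v|\le|Kv|\le C|\Pi v|,\qquad K\in\{\Xi,\mathcal L\}.\tag{2}$$

### C. Problem Statement

Agent $i$ has a cost $f_i:\mathbb R^n\to\mathbb R$ and a resource $d_i\in\mathbb R^n$. Let $D\in\mathbb R^{Nn}$ have blocks $d_i$, and let $d=\sum_id_i$. The problem is
$$\min_x\ f(x)=\sum_if_i(x_i)\quad\text{subject to}\quad\sum_ix_i=d.\tag{3}$$

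*Assumption 1:* Every $f_i$ is strictly convex and of class $C^1$.

*Assumption 2:* $\mathcal G$ is weight-balanced and strongly connected.

Each theorem of [1] also assumes that, for some $m>0$ and all $x,x'\in\mathbb R^{Nn}$,
$$(x'-x)^\top K^\top K\big(\nabla f(x')-\nabla f(x)\big)\ge m|K(x'-x)|^2.\tag{4}$$
With $K=\Xi$ this is the spanning-tree-based condition [1, (7)]. With $K=\mathcal L$ it is the joint condition [1, (30)].

The target is the pair $(x^*,y^*)\in\mathbb R^{Nn}\times\mathbb R^n$ satisfying
$$\nabla f(x^*)+\mathbf 1\otimes y^*=0,\qquad\sum_ix_i^*=d.\tag{5}$$
Its existence is shown below. By strict convexity, (5) makes $x^*$ the unique solution of (3), and then determines $y^*$.

### D. Primary Analysis

Fix any $\kappa_1,\kappa_2>0$. Both algorithms of [1] have the form
$$\begin{aligned}\dot x&=-\kappa_1(\nabla f(x)+y),\\ \dot y&=u-\Upsilon y,\qquad u:=x-D-\mathcal Lz,\\ \dot z&=\Upsilon y.\end{aligned}\tag{6}$$
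Here $\Upsilon$ is an $N\times N$ matrix with zero row sums, depending polynomially on $y$ and on finitely many adaptive gains. The derivative of each gain is a fixed quadratic form in the differences $y_i-y_j$. This subsection applies to any such system.

*Remark 1 (One agent):* If $N=1$, then $\mathcal L=\Upsilon=0$, the gains are constant, and $(x^*,y^*)=(d,-\nabla f(d))$. Along two solutions, $|x-x'|^2/\kappa_1+|y-y'|^2$ has derivative $-2(x-x')^\top(\nabla f(x)-\nabla f(x'))$, which is negative unless $x=x'$. This gives forward uniqueness and, taking $(x',y')=(x^*,y^*)$, boundedness. Since $x\equiv x^*$ forces $y\equiv y^*$, LaSalle's principle gives convergence. The proofs below therefore take $N\ge2$.

*Lemma 2 (Form of the costs):* Let $N\ge2$, let Assumptions 1–2 hold, and let (4) hold for $K=\Xi$ or $K=\mathcal L$. Then $\nabla f_i(h)=Hh+b_i$ for vectors $b_i$ and one symmetric matrix $H\succ0$.

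*Proof:* We use a limiting step in the manner of Minty [13]. Fix $x\in\mathbb R^{Nn}$ and $h\in\mathbb R^n$, and put $\delta=\nabla f(x+\mathbf 1\otimes h)-\nabla f(x)$. Apply (4) with $x'=x+\mathbf 1\otimes h-\epsilon\delta$, for which $K(x'-x)=-\epsilon K\delta$. Dividing by $\epsilon$ and letting $\epsilon\downarrow0$ gives $-|K\delta|^2\ge0$. Hence all blocks of $\delta$ agree:
$$\nabla f_i(x_i+h)-\nabla f_i(x_i)=\nabla f_j(x_j+h)-\nabla f_j(x_j).$$
For $i\ne j$, the points $x_i$ and $x_j$ vary independently, so the common value is a function $\varphi(h)$ of $h$ alone. Taking two increments in succession gives $\varphi(h+h')=\varphi(h)+\varphi(h')$. Being continuous, $\varphi$ is linear, say $\varphi(h)=Hh$. Thus $\nabla f_i(h)=Hh+\nabla f_i(0)$, and $H$ is the Hessian of a strictly convex quadratic. ■

Now (5) is solved by $y^*=-(Hd+\sum_ib_i)/N$ and $x_i^*=-H^{-1}(b_i+y^*)$. The blocks of $x^*-D$ sum to zero, so $\mathcal Lz^*=x^*-D$ for some $z^*$. The errors $\mu=x-x^*$, $\nu=y-\mathbf 1\otimes y^*$, and $\eta=z-z^*$ satisfy
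$$\dot\mu=-\kappa_1(H\mu+\nu),\qquad\dot\nu=\mu-\mathcal L\eta-\Upsilon\nu,\qquad\dot\eta=\Upsilon\nu,\tag{7}$$
with $u=\mu-\mathcal L\eta$ and $\Pi\nu=\Pi y$. The closed loop, gains included, is polynomial. Every initial state therefore has a unique maximal solution, defined on some $[0,T)$.

*Lemma 3 (Convergence criterion):* Under the hypotheses of Lemma 2, suppose that along a maximal solution there is a $C^1$ function $E:[0,T)\to[0,\infty)$ with
$$\dot E\le C\big(|\Pi y|^2+|\Pi u|^2\big),\tag{8}$$
$$\|\Pi y\|_t^2+|\Upsilon(t)|\le C\big(1+\sqrt{E(t)}\big).\tag{9}$$
Then $T=\infty$, $(x,y)\to(x^*,\mathbf 1\otimes y^*)$, and every gain has a finite limit.

*Proof:* Put $\sigma=\Pi(\nu+\eta)$, so that $\mathcal L\eta=\mathcal L(\sigma-\Pi y)$. From (7) we obtain two equations that do not contain $\Upsilon$:
$$\frac{d}{dt}\Pi\mu=-\kappa_1H\,\Pi\mu-\kappa_1\Pi y,\qquad\dot\sigma=-\mathcal L\sigma+\Pi\mu+\mathcal L\Pi y.$$
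Apply Lemma 1 to the first equation, and then to the second on the range of $\Pi$. This bounds $\|\Pi\mu\|_t^2$ and $\|\sigma\|_t^2$ by $C(1+\|\Pi y\|_t^2)$. Since $\Pi u=\Pi\mu-\mathcal L\eta$, it follows that
$$\|\mathcal L\eta\|_t^2+\|\Pi u\|_t^2\le C(1+\|\Pi y\|_t^2).\tag{10}$$
Integrating (8), and using (10) and then (9), we get
$$E(t)\le C(1+\|\Pi y\|_t^2)\le C\big(1+\sqrt{E(t)}\big).$$
So $E$ is bounded on $[0,T)$. By (9) and (10), $\Upsilon$ is bounded, and $\Pi y$ and $\mathcal L\eta$ are square integrable. The derivative of each gain is at most $C|\Pi y|^2$ in absolute value, so each gain has a finite limit as $t\to T$.

Moreover, $g=\mathcal L\eta+\Upsilon\nu=\mathcal L\eta+\Upsilon\Pi y$ is square integrable, and (7) reads
$$\frac{d}{dt}\begin{pmatrix}\mu\\ \nu\end{pmatrix}=\begin{pmatrix}-\kappa_1H&-\kappa_1\mathbf I\\ \mathbf I&0\end{pmatrix}\begin{pmatrix}\mu\\ \nu\end{pmatrix}-\begin{pmatrix}0\\ g\end{pmatrix}.\tag{11}$$
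This matrix is Hurwitz, because its eigenvalues $r$ solve $r^2+\kappa_1\theta r+\kappa_1=0$ with $\theta>0$ an eigenvalue of $H$. By Lemma 1, $(\mu,\nu)$ is bounded, and hence so is $\dot\eta=\Upsilon\nu$. No variable can escape in finite time, so $T=\infty$. Lemma 1 now gives $(\mu,\nu)\to0$. ■

## III. Convergence of the DST-based Design

Fix any DST of $\mathcal G$ and label its root $1$. Define
$$e_1=0,\qquad e_i=y_{p(i)}-y_i\ \ (i\ne1),\qquad s_i=e_i-\sum_{j:\,p(j)=i}e_j.$$
Each edge $j\to i$ carries a gain $a_{ij}$, and we write $a_i=a_{i,p(i)}$ and $w_i=w_{i,p(i)}$ for $i\ne1$. The algorithm [1, (5)] is (6) with
$$(\Upsilon y)_i=\sum_ja_{ij}w_{ij}(y_i-y_j),\qquad\dot a_i=\kappa_2s_i^\top e_i\ \ (i\ne1),\tag{12}$$
and with constant gains on the edges outside the tree.

*Theorem 1:* Let Assumptions 1–2 hold, and let (4) hold with $K=\Xi$. For all $x(0),y(0),z(0)\in\mathbb R^{Nn}$ and all $a_{ij}(0)\in\mathbb R$, the solution of (6), (12) exists for all $t\ge0$ and satisfies $(x,y)\to(x^*,\mathbf 1\otimes y^*)$. Every gain has a finite limit.

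*Proof:* We check (8) and (9) for
$$E=\frac12|e|^2+\frac1{2\kappa_2}\sum_{i\ne1}w_ia_i^2.$$
Let $\Upsilon_0$ be the part of $\Upsilon$ contributed by the edges outside the tree. It is constant and has zero row sums. Then $\dot y_i=(u-\Upsilon_0y)_i+w_ia_ie_i$, with the last term absent at the root. Collecting the coefficient of each $\dot y_i$ gives $e^\top\dot e=-s^\top\dot y$. Hence
$$\dot E=-s^\top\dot y+\sum_{i\ne1}w_ia_is_i^\top e_i=-s^\top(u-\Upsilon_0y).$$
Since $\sum_is_i=0$, we have $s^\top u=s^\top\Pi u$. Also $|s|+|\Upsilon_0y|\le C|\Pi y|$. This proves (8).

Let $\ell_i$ be the depth of node $i$ in the tree, and put $\hat e_i=N^{\ell_i}e_i$. Then
$$\frac1{\kappa_2}\sum_{i\ne1}N^{2\ell_i}\dot a_i=|\hat e|^2-\frac1N\sum_{j\ne1}\hat e_{p(j)}^\top\hat e_j\ge\frac12|\hat e|^2\ge\frac12|\Xi y|^2,\tag{13}$$
because each of the $N-1$ inner products is at most $|\hat e|^2/2$. Integrating and using (2) gives $\|\Pi y\|_t^2\le C(1+\sum_{i\ne1}|a_i(t)|)$. The same bound holds for $|\Upsilon(t)|$, since $\Upsilon$ is affine in the $a_i$. As $|a_i|\le C\sqrt E$, (9) follows and Lemma 3 applies. ■

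## IV. Convergence of the Node-based Design

Put $\xi=\mathcal Ly$. The algorithm [1, (29)] has one gain $\alpha_i$ per node. It is (6) with
$$\Upsilon=\operatorname{diag}(\rho_1,\dots,\rho_N)\,\mathcal L,\qquad\rho_i=\alpha_i+\kappa_2|\xi_i|^2,\qquad\dot\alpha_i=\kappa_2|\xi_i|^2.\tag{14}$$

*Theorem 2:* Let Assumptions 1–2 hold, and let (4) hold with $K=\mathcal L$. For all $x(0),y(0),z(0)\in\mathbb R^{Nn}$ and all $\alpha_i(0)\in\mathbb R$, the solution of (6), (14) exists for all $t\ge0$ and satisfies $(x,y)\to(x^*,\mathbf 1\otimes y^*)$. Every $\alpha_i$ has a finite limit.

*Proof:* We check (8) and (9) for
$$E=\frac1{2\kappa_2}\sum_i\rho_i^2.$$
Let $v=\Upsilon y$, so that $v_i=\rho_i\xi_i$ and $\dot\xi=\mathcal L(u-v)$. From $\dot\rho_i=\kappa_2\xi_i^\top(\xi_i+2\dot\xi_i)$ and (1),
$$\begin{aligned}\dot E&=v^\top\mathcal L(y+2u)-2v^\top\mathcal Lv\\ &\le|\mathcal L|\,|\Pi v|\,|\Pi(y+2u)|-2\lambda|\Pi v|^2\\ &\le\frac{|\mathcal L|^2}{8\lambda}|\Pi(y+2u)|^2.\end{aligned}\tag{15}$$
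This proves (8). Next, $\alpha_i\le\rho_i$ gives
$$\kappa_2\|\mathcal Ly\|_t^2=\sum_i\big(\alpha_i(t)-\alpha_i(0)\big)\le C+\sum_i|\rho_i(t)|.$$
Also $|\Upsilon|\le|\mathcal L|\max_i|\rho_i|$ and $|\rho_i|\le C\sqrt E$. With (2), these bounds give (9), and Lemma 3 applies. ■

*Remark 2:* Theorem 2 of [1] assumes $\alpha_i(0)>0$. Positivity is used there to bound $v^\top\mathcal Lv$ below by a multiple of $|v|^2$, through the inequality from [9]. In (15), $v$ enters only through $\Pi v$, so (1) suffices whatever the signs of the gains.

## V. Discussions

[**On the comparison with the original proof**] Several ingredients are inherited. The sum $\nu+\eta$ appears in the Lyapunov functions of [1]. Our two energies are the middle terms of those functions, [1, (12), (34)], with the reference gains set to zero. The cancellation along the tree comes from the DST method [5], [6], and the node energy has its origin in [8]. The weights in (13) are the usual geometric scaling of a triangular matrix. What changes is the argument around these ingredients.

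| Step | In [1] | Here |
|---|---|---|
| Internal variables | Two composite Lyapunov functions with tuned weights | Estimate (10), shared by both designs |
| Tree gains | Reduced Laplacian and Schur complement induction | Inequality (13) |
| Node gains | Coordinate decomposition and constrained eigenvalue bound | Inequality (15) |
| Convergence | LaSalle's principle, then a steady-state argument for the mean | Linear system (11) |

[**On the reduced Laplacian**] Avoiding this matrix also closes a gap. Lemma 3 of [1] asserts that the matrix $Q$ defined by $\Xi\mathcal L=Q\Xi$ has a positive definite symmetric part, and the Lyapunov function [1, (11)] relies on this. The assertion can fail under Assumption 2. Take the undirected path with $w_{12}=w_{21}=1$ and $w_{23}=w_{32}=16$, and the tree $1\to2\to3$. Then $\mathcal L=\Xi^\top\operatorname{diag}(1,16)\,\Xi$, so
$$Q=\begin{pmatrix}2&-16\\-1&32\end{pmatrix},\qquad\begin{pmatrix}4&1\end{pmatrix}Q\begin{pmatrix}4\\1\end{pmatrix}=-4.$$
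Section III shows that the theorem itself is unaffected.

[**On the scope of the convexity conditions**] It is noted in [1] that quadratic costs with a common positive definite Hessian satisfy (4). Lemma 2 is the converse. For $N\ge2$, Theorems 1–2 of [1] are therefore equivalent to its Corollaries 1–2. In particular, the power-system examples of [1] have unequal quadratic coefficients, so they lie outside both the original theorems and those proved here.

## VI. Conclusions

Both convergence theorems of [1] have been derived, under their original graph and convexity hypotheses, from one energy criterion. The node-based theorem has also been shown to hold for arbitrary real initial gains. This paper does not settle when the two algorithms converge for costs with unequal or nonconstant Hessians. By Lemma 2, any such result for two or more agents needs a hypothesis other than (4).
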